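\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Ninf}{\bN_\infty}
\newcommand{\FO}{\mathrm{FO}}
\DeclareMathOperator{\lcm}{lcm}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\bar}{\overline}
\newcommand{\thrLogic}{\FO[\exists^{\ge c}\bar x,\exists^{=c}\bar x]}
\newcommand{\fullLogic}{\FO[\exists^{(t,p)}\bar x,\exists^{\ge c}\bar x,\exists^{=c}\bar x]}

\begin{document}

\title[Counting tuples in Presburger arithmetic]{A short proof that
  Presburger arithmetic with non-unary modulo and constant-threshold
  counting is in 2EXPSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

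\begin{abstract}
  We study Presburger arithmetic with modulo-, threshold- and
  exact-counting quantifiers over tuples of variables, where moduli
  and thresholds are binary constants and residues are terms.
  Habermehl and Kuske proved that this theory can be decided in doubly
  exponential space. We give a short, self-contained proof of their
  theorem, with the bound $2^{2^{O(n)}}$ for sentences of size $n$.

  The proof needs no translation between logics and no quantifier
  elimination procedure. It applies the equivalence relations of
  Ferrante and Rackoff to numbers of witnesses instead of truth
  values. One lemma on sums over a single variable then covers all
  three kinds of quantifiers in all arities.

  For sentences without modulo-counting quantifiers, the same argument
  gives alternating time $2^{2^{O(n)}}$ with at most two alternations
  per level of quantifier nesting, whatever the thresholds and arities
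  are. This settles a point left open by Habermehl and Kuske.
\end{abstract}

\maketitle

\section{Introduction}

The first-order theory of the integers with addition and order was
shown to be decidable by Presburger~\cite{Pre30}. Ferrante and
Rackoff~\cite{FR79} decided it in doubly exponential space, and
Berman~\cite{Ber80} showed it to be complete for alternating time
$2^{2^{O(n)}}$ with $n$ alternations.

Decidability survives the addition of quantifiers that count the
values of a single variable, even if the count is compared with
another count or with a term (Apelt~\cite{Ape66},
Schweikardt~\cite{Sch05}). For counting modulo a constant, Habermehl
and Kuske~\cite{HK15} obtained a doubly exponential space bound. The
work of Chistikov, Haase and Mansutti~\cite{CHM21,CHM22} extends this
bound to residues given as terms and to thresholds given in binary,
still for unary quantifiers.

Counting tuples is more delicate: if the number of points in a
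rectangle can be compared with a term, then multiplication is
definable. Habermehl and Kuske~\cite{HK23} therefore considered the
logic $\fullLogic$, in which the number of witnessing tuples can be
compared with a constant $c$ or, modulo a constant $p$, with a term
$t$. Their main theorem is that sentences of this logic can be decided
in doubly exponential space. Their proof, the only one we are aware
of, has four stages. Thresholds are removed by a succinctly coded
binary search. Modulo-counting of tuples is reduced to its unary
version. The remaining quantifiers are eliminated while coefficients,
constants and moduli are tracked. Finally, a theorem on small
solutions of integer programs~\cite{GS78} bounds the range of the
quantifiers.

In this paper, we give direct proofs of the following for sentences of
size $n$.
\begin{itemize}
\item The $\fullLogic$-theory of the integers can be decided in space
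  $2^{2^{O(n)}}$ (Theorem~\ref{T-space}). This is the main theorem
  of~\cite{HK23}.
\item The $\thrLogic$-theory can be decided in alternating time
  $2^{2^{O(n)}}$ with at most $2h\le n$ alternations, where $h$ is the
  nesting depth of quantifiers (Theorem~\ref{T-alt}). In~\cite{HK23},
  the number of alternations is $O(n)$, and it is left open whether it
  can be bounded in terms of the depth of the formula.
\end{itemize}
The proof has two steps and uses no results from the literature.
\begin{enumerate}
\item We identify two counts if they are equal, or if both are large,
  finite and congruent modulo a fixed number. We call a function
  invariant if, up to this identification, its value depends only on
  the signs of small terms and on residues modulo small numbers.
  Summation over one variable preserves invariance if the parameter
  that defines ``small'' is cubed (Lemma~\ref{L-sum}). A number of
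  witnessing tuples is an iterated sum, so this one lemma handles
  every quantifier.
\item Far from the origin, the zeros of an invariant function are
  periodic in the last argument. Hence each sum over $\bZ$ can be
  computed from a finite range, and a sentence can be evaluated by
  plain recursion.
\end{enumerate}

Several ingredients come from earlier work. Bounding quantifiers by
means of a graded family of equivalence relations on tuples is the
method of Ferrante and Rackoff~\cite{FR79}, and our relations $\sim_A$
are a variant of theirs. Comparing the bounds on a variable in pairs,
which keeps coefficients small, is also the approach of Reddy and
Loveland~\cite{RL78}. Cutting the line at these bounds and counting
periodic witnesses in each piece underlies the elimination of unary
counting quantifiers in \cite[Section~4]{HK23} and in~\cite{CHM21}.
Counting tuples one coordinate at a time, and detecting infinitely
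many witnesses in a finite window, both occur in
\cite[Sections~3.2 and~5]{HK23}. Our contribution is to run the
induction on counting functions. Partial counts then never have to be
expressed by formulas, which is what makes the translations and the
elimination procedure unnecessary.

\section{Preliminaries}

Let $\bN=\{0,1,2,\dots\}$ and $\Ninf=\bN\cup\{\infty\}$. Every
countable family in $\Ninf$ has a sum in $\Ninf$, and we set
$0\cdot\infty=\infty\cdot0=0$. We write $a\equiv_q b$ if $q$ divides
$a-b$. The \emph{sign} of a number is $-1$, $0$ or $1$.

Let $L(A)=\lcm\{1,\dots,A\}$. For $A\ge5$, we have
\begin{equation}\label{eq:L}
  A^2<L(A)\le A^A\qquad\text{and}\qquad L(A)^3\text{ divides }L(A^3)\,.
\end{equation}
Indeed, the least common multiple of $A$, $A-1$ and $A-2$ is at least
$A(A-1)(A-2)/2>A^2$, and every prime power dividing $L(A)^3$ is at
most $A^3$.

\subsection*{Terms}
Terms are built from the variables $x_1,x_2,\dots$ and from integers
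by addition and by multiplication with integers. We identify a term
$t$ in the variables $x_1,\dots,x_k$ with the function
$t(\bar a)=t_0+t_1a_1+\dots+t_ka_k$ that it defines on $\bZ^k$. Here
$t_0$ is the \emph{constant} and $t_1,\dots,t_k$ are the
\emph{coefficients} of $t$.

\subsection*{Formulas}
We use the logic of~\cite{HK23}.

\begin{defi}
  The atomic formulas of $\fullLogic$ are $s<t$ and $s\equiv_q t$ for
  terms $s,t$ and integers $q\ge1$. Formulas are closed under $\lnot$,
  $\land$, $\lor$, $\to$ and $\leftrightarrow$, and under the three
  quantifiers below. Let $\bar y$ be a non-empty tuple of distinct
  variables, $t$ a term, and $c\ge1$ and $p\ge2$ integers. Given an
  assignment, let $w\in\Ninf$ be the number of values of $\bar y$ that
  make the formula $\chi$ true. Then
  \begin{itemize}
  \item $\exists^{\ge c}\bar y\colon\chi$ holds if $w\ge c$,
  \item $\exists^{=c}\bar y\colon\chi$ holds if $w=c$, and
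  \item $\exists^{(t,p)}\bar y\colon\chi$ holds if $w$ is finite and
    congruent modulo $p$ to the value of $t$ under the given
    assignment (the quantifier binds no variable in $t$).
  \end{itemize}
  The fragment without the third quantifier is denoted $\thrLogic$.
\end{defi}

We treat $\exists y$ as $\exists^{\ge1}y$. The \emph{size} of a term
or formula is its number of symbols, where integers are written in
binary and a variable is one symbol. By induction, a term of size $m$
satisfies $|t_0|+\dots+|t_k|\le2^m$. So, for an atomic formula $s<t$
in a formula of size $n$, the constant and the coefficients of $s-t$
have absolute value at most $2^n$. All thresholds and moduli are less
than $2^n$. Note also that $n\ge3$.

\subsection*{Counting functions}
Let $\varphi$ be a formula of size $n$. We rename its variables so
that the free ones come first and each quantifier binds the next
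unused ones. Every occurrence $\chi$ of a subformula then has an
\emph{arity} $m\le n$, namely the number of free variables of
$\varphi$ plus the number of variables bound above $\chi$. Its free
variables are among $x_1,\dots,x_m$. A quantified subformula of arity
$k$ has the form $Q(x_{k+1},\dots,x_m)\colon\chi$.

For a subformula $\chi$ of arity $m$ and for $0\le k\le m$, define
$\#_k\chi\colon\bZ^k\to\Ninf$ by
\[
  \#_k\chi(\bar a)=
  \bigl|\{\bar b\in\bZ^{m-k}\mid\chi(\bar a,\bar b)\text{ holds}\}\bigr|\,.
\]
In particular, $\#_m\chi(\bar a)\in\{0,1\}$ is the truth value of
$\chi(\bar a)$, and we write $[\chi]$ for $\#_m\chi$. For
$F\colon\bZ^{k+1}\to\Ninf$, let
$\Sigma F(\bar a)=\sum_{y\in\bZ}F(\bar a,y)$. Then
\begin{equation}\label{eq:fubini}
  \#_k\chi=\Sigma\,(\#_{k+1}\chi)\qquad\text{for }k<m\,.
\end{equation}

\section{Small terms and small moduli suffice}

In this section, we show that the truth value of a formula is
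determined by the signs of small terms and by residues modulo small
numbers. We first treat a single summation and then iterate.

\subsection{Summation over one variable}

Fix an integer $P\ge1$. For $v,w\in\Ninf$, write $v\approx w$ if
\[
  v=w\qquad\text{or}\qquad P\le v,w<\infty\ \text{ and }\ v\equiv_P w\,.
\]
This is an equivalence relation, and $\{0\}$ and $\{\infty\}$ are
among its classes.

\begin{lem}\label{L-approx}
  If two countable families in $\Ninf$ satisfy $v_i\approx v_i'$ for
  all $i$, then $\sum_iv_i\approx\sum_iv_i'$. In particular,
  $v\approx v'$ implies $v\cdot w\approx v'\cdot w$ for all
  $w\in\Ninf$.
\end{lem}

\begin{proof}
  The families have their zeros and their infinite entries in the same
  places, so the sums are both infinite or both finite. In the finite
  case, they are congruent modulo $P$. If they differ, then
  $v_i\neq v_i'$ for some $i$, so both sums are at least $P$. For the
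  second claim, take constant families with $w$ members.
\end{proof}

\begin{defi}
  A term is \emph{$A$-small} if its coefficients have absolute value
  at most $A$ and its constant has absolute value at most $L(A)$. For
  $\bar a,\bar b\in\bZ^k$, we write $\bar a\sim_A\bar b$ if
  \begin{itemize}
  \item $a_i\equiv_{L(A)}b_i$ for all $i$, and
  \item every $A$-small term in $x_1,\dots,x_k$ has the same sign at
    $\bar a$ and at $\bar b$.
  \end{itemize}
  A function $F\colon\bZ^k\to\Ninf$ is \emph{$A$-invariant} if
  $\bar a\sim_A\bar b$ implies $F(\bar a)\approx F(\bar b)$.
\end{defi}

For $A\le A'$, the equivalence relation $\sim_{A'}$ refines $\sim_A$.
Hence $A$-invariant functions are $A'$-invariant.

To see the idea of the next lemma, count the integers $y$ with
$0<2y<a$. They fill the open interval between $0$ and $a/2$. If
$a>2P$, there are at least $P$ of them, and adding $2P$ to $a$ creates
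exactly $P$ more. So, up to $\approx$, the count depends only on how
$a$ compares with $0$ and $2P$ and on its residue modulo $2P$. In
general, there are many such intervals, and we argue in this way for
each of them.

\begin{lem}\label{L-sum}
  Let $A\ge5$ be such that $P$ divides $L(A)$. If
  $F\colon\bZ^{k+1}\to\Ninf$ is $A$-invariant, then $\Sigma F$ is
  $A^3$-invariant.
\end{lem}

\begin{proof}
  Let $N=L(A)$ and $\bar a\sim_{A^3}\bar b$. A \emph{root} is a
  function $u/d$, where $u$ is an $A$-small term in $x_1,\dots,x_k$
  and $d\in\{1,\dots,A\}$. Any two roots $r=u/d$ and $r'=u'/d'$
  satisfy the following.
  \begin{enumerate}
  \item[(a)] $r(\bar b)-r(\bar a)$ is an integer multiple of $N^2$.
  \item[(b)] Each of $r'-r$ and $r'-r-N^2$ has the same sign at
    $\bar a$ as at $\bar b$.
  \end{enumerate}
  Property (a) holds because $N^3$ divides $u(\bar b)-u(\bar a)$
  by~\eqref{eq:L}, and $d$ divides $N$. For (b), multiply both
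  functions by $dd'$. The resulting terms are $A^3$-small:
  by~\eqref{eq:L}, their coefficients are bounded by $2A^2\le A^3$ and
  their constants by $2AN+A^2N^2\le(1+A^2)N^2\le N^3\le L(A^3)$.

  The values of the finitely many roots at $\bar a$ cut the real line
  into \emph{cells}: these points themselves, the open intervals
  between consecutive points, and two open rays. The same applies to
  $\bar b$. By (b), the roots are ordered in the same way at $\bar a$
  and at $\bar b$, ties included, so the two lists of cells correspond
  from left to right. Let $I$ be a cell for $\bar a$, let $J$ be the
  corresponding cell for $\bar b$, and let $C\subseteq\bZ$ be a
  residue class modulo $N$. Set $X=I\cap C$ and $Y=J\cap C$.

  \smallskip\noindent\emph{Claim 1. The tuples $(\bar a,y)$ for
    $y\in X$ and $(\bar b,y)$ for $y\in Y$ are all
    $\sim_A$-equivalent.}

  These tuples are congruent modulo $N$. An $A$-small term without
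  $x_{k+1}$ has the same sign at all of them since
  $\bar a\sim_A\bar b$. Any other $A$-small term is a non-zero
  multiple of $x_{k+1}-r$ for some root $r$. Its sign is determined by
  whether the cell lies below, at or above the value of $r$, and this
  is the same for $I$ and for $J$.

  \smallskip\noindent\emph{Claim 2. $|X|\approx|Y|$.}

  If $I$ and $J$ are rays, both sets are infinite. Otherwise, there
  are roots $r$ and $r'$ such that $I$ has the endpoints
  $r(\bar a)\le r'(\bar a)$ and $J$ has the endpoints
  $r(\bar b)\le r'(\bar b)$. Shift $I$ by $r(\bar b)-r(\bar a)$. The
  result $I'$ has the same left endpoint as $J$, and $|I'\cap C|=|X|$
  by (a). If $I$ and $J$ have the same length, then $I'=J$ and we are
  done.

  So suppose, by symmetry, that $J$ is longer. By (a), the lengths
  differ by a multiple of $N^2$, and by (b), both are positive. Hence
  $J$ is longer than $N^2$, and by (b), so is $I$. Every half-open
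  interval of length $N^2$ contains exactly $N$ elements of $C$. Now
  $I$ contains such an interval, and $J\setminus I'$ is a disjoint
  union of finitely many. Thus $N\le|X|\le|Y|<\infty$ and
  $|X|\equiv_N|Y|$. As $P$ divides $N$, the claim follows.

  \smallskip
  By Claim~1, the values of $F$ at the tuples listed there are all
  $\approx$-equivalent to a single $w\in\Ninf$. Claim~2 and
  Lemma~\ref{L-approx} give
  \[
    \sum_{y\in X}F(\bar a,y)\approx|X|\cdot w\approx|Y|\cdot w
    \approx\sum_{y\in Y}F(\bar b,y)\,.
  \]
  Summing over all cells and all residue classes, we obtain
  $\Sigma F(\bar a)\approx\Sigma F(\bar b)$.
\end{proof}

\subsection{Arbitrary formulas}

From now on, $\varphi\in\fullLogic$ is a formula of size $n$, and we
set
\[
  P=L(2^n)\qquad\text{and}\qquad B=2^{n\cdot3^n}\,.
\]
Thus $P$ exceeds every threshold in $\varphi$ and is a multiple of
every modulus in $\varphi$.

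\begin{prop}\label{P-inv}
  For every subformula $\chi$ of $\varphi$, all the functions
  $\#_k\chi$ are $B$-invariant.
\end{prop}

\begin{proof}
  For $0\le k\le n$, let $A_k=2^{n\cdot3^{n-k}}$. Then
  $8\le2^n\le A_k\le B$, the number $P$ divides $L(A_k)$, and
  $A_k=A_{k+1}^3$ for $k<n$. We show by induction on $\chi$ that
  $\#_k\chi$ is $A_k$-invariant for all $k$ up to the arity of $\chi$.
  By~\eqref{eq:fubini} and Lemma~\ref{L-sum}, it suffices to treat the
  case that $k$ is the arity. So let $\bar a\sim_{A_k}\bar b$. We have
  to show that $\chi$ has the same truth value at $\bar a$ and at
  $\bar b$.

  For $s<t$, this holds because $s-t$ is $A_k$-small. For
  $s\equiv_qt$, it holds because $q$ divides $L(A_k)$. For Boolean
  combinations, it follows from the induction hypothesis, since
  $0\not\approx1$.

  Finally, let $\chi=Q\bar y\colon\psi$. The induction hypothesis
  gives $\#_k\psi(\bar a)\approx\#_k\psi(\bar b)$. So the two numbers
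  of witnesses are equal, or else they are both finite, larger than
  every threshold, and congruent modulo every modulus. If
  $Q=\exists^{(t,p)}$, we also have $t(\bar a)\equiv_pt(\bar b)$,
  because $p$ divides $L(A_k)$. Hence each of the three quantifiers
  yields the same truth value at $\bar a$ and at $\bar b$.
\end{proof}

Although we do not need it below, the existence of quantifier-free
equivalents, also proved in~\cite{HK23}, is an immediate consequence.

\begin{cor}
  The formula $\varphi$ is equivalent to a Boolean combination of
  formulas $u<0$ with $u$ a $B$-small term and formulas $x_i\equiv_qe$
  with $0\le e<q\le B$.
\end{cor}

\begin{proof}
  The set defined by $\varphi$ is a union of $\sim_B$-classes. There
  are finitely many classes, and each is defined by such a Boolean
  combination.
\end{proof}

\section{Two decision procedures}

We now reduce sums over $\bZ$ to finite ranges. Let $N=L(B)$. For
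$\bar a\in\bZ^k$, set
\[
  R(\bar a)=N\cdot(1+|a_1|+\dots+|a_k|)\,.
\]

\begin{lem}\label{L-far}
  Let $F\colon\bZ^{k+1}\to\Ninf$ be $B$-invariant, $\bar a\in\bZ^k$
  and $R=R(\bar a)$. Suppose $F(\bar a,y)\neq0$ for some $y$ with
  $|y|>R$. Then, for every integer $j\ge1$, there is $z$ with
  $jR<|z|\le(j+1)R$ and $F(\bar a,z)\neq0$.
\end{lem}

\begin{proof}
  Since $R\ge N$, the given range contains an integer $z\equiv_Ny$ of
  the same sign as $y$. Write a $B$-small term as $d\cdot x_{k+1}+u$
  with $u$ a term in $x_1,\dots,x_k$. As
  $|u(\bar a)|\le R<|y|,|z|$, this term has the same sign at
  $(\bar a,y)$ and at $(\bar a,z)$. Hence
  $(\bar a,y)\sim_B(\bar a,z)$, and $F(\bar a,z)\approx F(\bar a,y)$
  is non-zero.
\end{proof}

Consequently, every $B$-invariant function $F$ satisfies, with
$R=R(\bar a)$,
\begin{equation}\label{eq:finite}
  \Sigma F(\bar a)=
  \begin{cases}
    \infty & \text{if $F(\bar a,y)\neq0$ for some $y$ with $R<|y|\le2R$,}\\
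    \sum_{|y|\le R}F(\bar a,y) & \text{otherwise.}
  \end{cases}
\end{equation}

Both procedures below work with \emph{short} tuples. These are the
tuples $(a_1,\dots,a_k)$ with $k\le n$ and
$|a_{i+1}|\le N\cdot R(a_1,\dots,a_i)$ for all $0\le i<k$. By
induction on $k$, a short tuple satisfies
$1+|a_1|+\dots+|a_k|\le(1+N^2)^k$. It can therefore be written with
$O(n^2\log N)$ bits. By~\eqref{eq:L}, we have
\begin{equation}\label{eq:bits}
  \log N\le B\log B\le2^{2^{O(n)}}\,.
\end{equation}
The number $N$ itself can be computed in time polynomial in $B$.

\subsection{The full logic}

\begin{thm}\label{T-space}
  Whether a sentence $\varphi\in\fullLogic$ of size $n$ holds in the
  integers can be decided in deterministic space $2^{2^{O(n)}}$.
\end{thm}

\begin{proof}
  The following recursive procedure computes the exact value of
  $\#_k\chi(\bar a)$ for a subformula $\chi$ of arity $m\ge k$ and a
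  short tuple $\bar a\in\bZ^k$.
  \begin{itemize}
  \item If $k<m$, evaluate the right-hand side of~\eqref{eq:finite}
    for $F=\#_{k+1}\chi$. To do so, compute $F(\bar a,y)$ for one
    integer $y$ with $|y|\le2R(\bar a)$ after the other, keeping a
    running sum. All these tuples $(\bar a,y)$ are short.
  \item If $k=m$ and $\chi$ is atomic, evaluate it directly. If $k=m$
    and $\chi$ is a Boolean combination, evaluate its immediate
    subformulas at $\bar a$ and combine the results.
  \item If $k=m$ and $\chi=Q\bar y\colon\psi$, compute
    $\#_k\psi(\bar a)$ and test the condition that defines~$Q$.
  \end{itemize}
  The procedure is correct by~\eqref{eq:fubini},
  Proposition~\ref{P-inv} and~\eqref{eq:finite}. Called with $\varphi$
  and the empty tuple, it returns the truth value of $\varphi$.

  Every recursive call lengthens the tuple or passes to a proper
  subformula, so the recursion has depth $O(n)$. Every finite result
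  and every finite running sum is the cardinality of a set of short
  tuples, and hence has $O(n^2\log N)$ bits. The same bound holds for
  the other data of a call. The total space is thus $O(n^3\log N)$,
  plus the space for computing $N$. By~\eqref{eq:bits}, this is
  $2^{2^{O(n)}}$.
\end{proof}

\subsection{Sentences without modulo-counting quantifiers}

A threshold is only singly exponential in $n$, so an alternating
machine has the time to guess that many witnesses at once. The next
lemma shows that it can take them to be short. For a subformula $\chi$
of arity $m$ and a short tuple $\bar a\in\bZ^k$ with $k\le m$, let
$S_k\chi(\bar a)$ be the number of short tuples in $\bZ^m$ that extend
$\bar a$ and satisfy $\chi$. Clearly,
$S_k\chi(\bar a)\le\#_k\chi(\bar a)$.

\begin{lem}\label{L-short}
  We have $S_k\chi(\bar a)=\#_k\chi(\bar a)$ or
  $S_k\chi(\bar a)\ge N-1$.
\end{lem}

\begin{proof}
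  We use downward induction on $k$, the case $k=m$ being trivial. For
  $k<m$ and $R=R(\bar a)$, we have
  $S_k\chi(\bar a)=\sum_{|y|\le NR}S_{k+1}\chi(\bar a,y)$. If some
  summand is at least $N-1$, we are done. Otherwise, each summand
  equals $\#_{k+1}\chi(\bar a,y)$. If $\#_{k+1}\chi(\bar a,y)=0$
  whenever $|y|>R$, then the sum is $\#_k\chi(\bar a)$. If not,
  Proposition~\ref{P-inv} and Lemma~\ref{L-far} with $j=1,\dots,N-1$
  provide $N-1$ non-zero summands.
\end{proof}

The \emph{nesting depth} of a formula is the largest number of
quantifiers on a branch of its syntax tree. Each quantifier counts
once, regardless of its threshold and of the number of variables it
binds. A quantifier takes at least two symbols, so the nesting depth
is at most $n/2$.

\begin{thm}\label{T-alt}
  Whether a sentence $\varphi\in\thrLogic$ of size $n$ and nesting
  depth $h$ holds in the integers can be decided by an alternating
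  Turing machine in time $2^{2^{O(n)}}$ with at most $2h$
  alternations.
\end{thm}

\begin{proof}
  The machine verifies claims $[\chi](\bar a)=\tau$ with $\bar a$
  short and $\tau\in\{0,1\}$, starting with the claim that $\varphi$
  is true. As in \cite[Section~2.1]{HK23}, it handles a whole Boolean
  combination in one round. Write $\chi$, of arity $k$, as a Boolean
  combination of atomic formulas and of formulas
  $Q_i\bar y_i\colon\psi_i$, where $Q_i$ is $\exists^{\ge c_i}$ or
  $\exists^{=c_i}$. If there are no formulas of the second kind, the
  claim is checked deterministically. Otherwise, let $T_i$ be the set
  of short tuples that extend $\bar a$ and whose length is the arity
  of $\psi_i$. A round has two steps.
  \begin{enumerate}
  \item Existentially guess, for every $i$, a set $W_i\subseteq T_i$
    with $|W_i|\le c_i+1$. Reject unless $\chi(\bar a)$ evaluates to
    $\tau$ when $|W_i|$ is taken as the number of witnesses for $Q_i$.
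  \item Universally choose $i$ and $\bar b\in T_i$. If $\bar b\in W_i$,
    verify $[\psi_i](\bar b)=1$. If $\bar b\notin W_i$ and
    $|W_i|\le c_i$, verify $[\psi_i](\bar b)=0$. Otherwise, accept.
  \end{enumerate}
  The claims in step (2) are all true if and only if every $W_i$
  consists of tuples satisfying $\psi_i$ and has
  $\min\{c_i+1,S_k\psi_i(\bar a)\}$ elements. Such sets always exist.
  Since $c_i+1\le2^n\le N-1$, Lemma~\ref{L-short} shows that their
  size is $\min\{c_i+1,\#_k\psi_i(\bar a)\}$. This number compares
  with $c_i$ in the same way as $\#_k\psi_i(\bar a)$ does, so for such
  sets step (1) finds the correct truth value. By induction on the
  nesting depth, the machine accepts exactly the true claims.

  A computation consists of at most $h$ rounds and a deterministic
  check, so it has at most $2h$ existential and universal phases. Its
  running time is polynomial in $2^n$, $B$ and $\log N$, and hence
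  $2^{2^{O(n)}}$ by~\eqref{eq:bits}.
\end{proof}

The guessing in this proof does not extend to modulo-counting
quantifiers, whose truth value can depend on triply exponentially many
witnesses. As in~\cite{HK23}, the bound on alternations is therefore
proved only for the logic without them.

\end{document}
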